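# Slope Recovery by Gradient Descent Functional Learning outside the Kernel Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for the functional linear model can predict well when the slope function lies outside the reproducing kernel Hilbert space. We ask whether gradient descent functional learning (GDFL) and its distributed version (DGDFL) then recover the slope itself. For any kernel whose space is dense in $L^2$, we show that a slope is recovered in $L^2$ under every admissible predictor if and only if it belongs to that space. We then find the exact rate for a Gaussian kernel of fixed bandwidth, $N$ observations, slopes of Sobolev smoothness $s$, and the covariance of $(r-1)$-fold integrated Brownian motion or its bridge. Prediction is minimax optimal, but the best worst-case squared slope error over all deterministic stopping times has order $\min\{1,N^{-(2s-2r+1)/(2s+2r+1)}\}$. Uniform consistency therefore holds exactly when $s>r-1/2$. A polynomial loss in slope estimation persists for every covariance of finite order $r>1/2$.

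**Keywords:** functional linear model, gradient descent, slope estimation, Gaussian kernel, divide and conquer, orthogonal polynomials

## 1 Introduction

Functional data analysis treats observations whose covariates are curves. Its basic regression model is
$$Y=\int_\Omega X(x)\beta^*(x)\,dx+\epsilon, \tag{1}$$
where $\Omega$ is a compact domain, $X$ is a centered random function and $\beta^*\in L^2(\Omega)$ is the slope. The noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. An estimate $\beta$ can be judged by its excess prediction risk or by its $L^2$ distance from $\beta^*$. The second loss matters whenever the fitted slope is used to decide which parts of the curve influence the response.

Estimators based on principal components were analyzed in [6]. The approach through the reproducing kernel Hilbert space $\mathcal H_K$ of a Mercer kernel $K$ goes back to [22], [2]. Within that approach, Yu, Fan, Shi and Zhou [21] proposed the algorithms studied here. A sample $D$ of $N=mn$ independent observations is divided into subsets $D_1,\dots,D_m$ of size $n$. Starting from zero, machine $j$ runs the GDFL iteration
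$$\beta_{t+1,D_j}=\beta_{t,D_j}-\frac{\gamma}{n}\sum_{(X,Y)\in D_j}\big(\langle\beta_{t,D_j},X\rangle-Y\big)L_KX, \tag{2}$$
where $L_K$ is the integral operator of $K$. The DGDFL estimator is
$$\overline{\beta_{t,D}}=\frac1m\sum_{j=1}^m\beta_{t,D_j}. \tag{3}$$
With $C$ the covariance function of $X$, the corresponding data-free iteration is
$$\beta_{t+1}=\beta_t-\gamma L_KL_C(\beta_t-\beta^*),\qquad\beta_0=0. \tag{4}$$

The theory in [21] assumes $\beta^*\in\mathcal H_K$ and leaves the other case open. One of its experiments nevertheless reports slope errors for a Gaussian kernel and a slope outside $\mathcal H_K$. For such slopes, optimal prediction rates of regularized least squares are known [13]. The $L^2$ bounds that we know of require that $L_K$ and $L_C$ commute [1], [5], or that they are linked through a Hilbert scale [15], [7], [8]. In general $L_KL_C$ is not self-adjoint on $L^2(\Omega)$, and it is not even clear that (4) stays bounded. We therefore ask: *when $\beta^*\notin\mathcal H_K$, does gradient descent recover the slope, or does it only predict?*

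Our first contribution is a characterization. The slopes recovered under all admissible predictors are exactly the elements of $\mathcal H_K$. Our second contribution shows that the failure also occurs for standard choices of $K$ and $C$. For the Gaussian kernel and Brownian covariances, we determine the worst-case error of (4) at every iteration, the optimally stopped risk of (3), and the smoothness threshold for uniform consistency. The main step is to show that gradient descent with this kernel is a sharp projection onto polynomials, up to an exponentially localized correction.

## 2 Main results and discussions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and put $\langle f,g\rangle_C=\langle f,L_Cg\rangle$. The excess risk of $\beta$ is $\|\beta-\beta^*\|_C^2$. As in [21], $\mathcal H_K$ is assumed dense in $L^2(\Omega)$.

We call $X$ *admissible* if it is centered, $C$ is continuous, $L_C$ is injective, and
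$$\|L_K^{1/2}X\|\le\kappa\quad\text{almost surely}. \tag{5}$$
Injectivity makes $\beta^*$ identifiable. The stepsize is constant, with $0<\gamma\le\kappa^{-2}$. The effective dimension is $\mathcal N(\lambda)=\operatorname{Tr}\big(T_{C,K}(T_{C,K}+\lambda)^{-1}\big)$, where $T_{C,K}=L_K^{1/2}L_CL_K^{1/2}$.

### 2.1 Slope recovery with an arbitrary kernel

**Theorem 1.** *Let $\beta^*\in L^2(\Omega)$.*

*(i) If $\beta^*\in\mathcal H_K$, then for every admissible predictor there are stopping times $t(n)$ such that $\mathbb E\|\overline{\beta_{t(n),D}}-\beta^*\|^2\to0$ as $n\to\infty$, uniformly in $m$.*

*(ii) If $\beta^*\notin\mathcal H_K$ and $\delta>0$, there is an admissible predictor with $\kappa=1$ for which $\langle\beta_t,\beta^*\rangle$ decreases from $0$ to $-\infty$ and, for all $m$ and $n$,*
$$\mathbb E\inf_{t_1,\dots,t_m\ge0}\Big\|\frac1m\sum_{j=1}^m\beta_{t_j,D_j}-\beta^*\Big\|\ \ge\ \|\beta^*\|-\delta .$$
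*For this predictor, $\mathcal N(\lambda)=O(\lambda^{-\alpha})$ for every $\alpha\in(0,1]$, and $\mathbb E\|\overline{\beta_{n,D}}-\beta^*\|_C^2=O(n^{-\rho})$ for every $\rho\in(0,1)$.*

In (ii), the capacity condition of [21] holds with every exponent, and a single machine predicts at an almost parametric rate. Yet an oracle that stops each machine separately cannot improve on the zero function by more than $\delta$. In particular, no condition $\beta^*\in\operatorname{Ran}L_K^{a}$ with $a<1/2$ guarantees consistency by itself, although such conditions give optimal rates in the commuting setting of [5].

The predictor in (ii) is built from $\beta^*$. The next results concern fixed, classical covariances.

### 2.2 The Gaussian kernel with covariances of finite order

Except in the proof of Theorem 1, we now take $\Omega=[-1,1]$ and
$$K(x,y)=\exp\big(-(x-y)^2/(2h^2)\big) \tag{6}$$
with an arbitrary fixed $h>0$. The predictor is admissible and satisfies the usual kurtosis condition [2]
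$$\mathbb E\langle X,f\rangle^4\le c_4\|f\|_C^4,\qquad f\in L^2(\Omega). \tag{7}$$

Let $H^r=H^r(\Omega)$ be the Sobolev space. Let $\|f\|_{-r}$ be the supremum of $\langle f,g\rangle$ over its unit ball. Let $|f|_{-r}$ be the same supremum over those $g$ in the unit ball of $H^r(\mathbb R)$ that vanish outside $\Omega$. We say that $C$ has *order* $r>1/2$ if
$$|f|_{-r}\lesssim\|f\|_C\lesssim\|f\|_{-r},\qquad f\in L^2(\Omega). \tag{8}$$
Constants in $\lesssim$ and $\asymp$ may depend on $C,h,\gamma,\kappa,\sigma,c_4,r$ and the smoothness $s\ge0$ below, but never on $t,m,n$.

Condition (8) holds for Brownian motion, its integrals and bridges, and the Matérn covariances. It also holds, with $r=0.55$, for the untruncated cosine series of the comparative experiment in [21]. Each such covariance belongs to a predictor satisfying (5) and (7): give its Karhunen–Loève expansion independent uniform scores.

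The number of iterations acts through an effective polynomial degree. Fix an integer $k_0\ge2$ with $2h\sqrt{k_0}\ge e$. For $0<\lambda\le1/\gamma$ and $t\ge1$, define
$$\Lambda_k=(2h)^k\sqrt{k!},\qquad p(\lambda)=\min\{k\ge k_0:\lambda\Lambda_k^2\ge1\},\qquad p_t=p\big(1/(\gamma t)\big). \tag{9}$$
Then $p_t\sim\log t/\log\log t$, and $p_t$ takes every large integer value. Put
$$\mathcal R(t)=\sup_{\|\beta^*\|_{H^s}\le1}\mathbb E\|\overline{\beta_{t,D}}-\beta^*\|^2,\qquad k_N=\big\lfloor N^{1/(2s+2r+1)}\big\rfloor .$$
We allow
$$m\le c_0N^{\frac{2s+2r-1}{2s+2r+1}} \tag{10}$$
machines, where $c_0>0$ is a sufficiently small constant. This forces $N$ to be large. Let $t_N$ be any integer with $p_{t_N}=k_N$.

As a benchmark we use a smoothed estimator. Divide $\Omega$ into $k$ equal intervals, and place inside each a rescaled copy of a fixed smooth nonnegative bump. On each interval, let $U_kf$ be the least squares fit to $f$ by a polynomial of degree at most $\lceil s\rceil$, with the bump as weight.

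**Theorem 2.** *Assume (5)–(8) and (10). Then:*

*(i) $\displaystyle\sup_{\|\beta^*\|_{H^s}\le1}\mathbb E\|\overline{\beta_{t_N,D}}-\beta^*\|_C^2\lesssim N^{-\frac{2s+2r}{2s+2r+1}}$;*

*(ii) $\displaystyle\inf_{t\ge1}\mathcal R(t)\gtrsim N^{-\frac{2s}{2s+4r}}$;*

*(iii) $\displaystyle\sup_{\|\beta^*\|_{H^s}\le1}\mathbb E\|U_{k_N}\overline{\beta_{t_N,D}}-\beta^*\|^2\lesssim N^{-\frac{2s}{2s+2r+1}}$.*

*For Gaussian noise, no estimator of $\beta^*$ improves on the order in (i) or in (iii).*

Since $4r>2r+1$, the iterates predict optimally but miss the minimax slope rate by a power of $N$ whenever $s>0$.

### 2.3 Exact rates for Brownian covariances

For an integer $r\ge1$ and a Brownian motion $W$, let
$$W_r(x)=\int_{-1}^x\frac{(x-y)^{r-1}}{(r-1)!}\,dW(y).$$
Its bridge is obtained by conditioning $W_r$ and its first $r-1$ derivatives to vanish at $1$. We call the covariances of these two processes the *Brownian covariances of order $r$*. Both satisfy (8).

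**Theorem 3.** *For the kernel (6), a Brownian covariance of order $r$, and all $t\ge1$,*
$$\sup_{\|\beta^*\|_{H^s}\le1}\|\beta_t-\beta^*\|\asymp p_t^{\,r-\frac12-s}.$$

For ordinary Brownian motion, the $L^2$ operator norm of $(I-\gamma L_KL_C)^t$ therefore grows like $(\log t/\log\log t)^{1/2}$, however small the stepsize is.

**Theorem 4.** *Assume (5)–(7), with a Brownian covariance of order $r$. There is a constant $C_2$ such that*
$$\mathcal R(t)\asymp p_t^{\,2r-1-2s}+\frac{p_t^{\,4r}}N\qquad\text{whenever }n\ge C_2p_t^2 .$$
*Under (10),*
$$\inf_{t\ge1}\mathcal R(t)\asymp\min\Big\{1,\ N^{-\frac{2s-2r+1}{2s+2r+1}}\Big\}.$$

Take $s=1$ as an example. For Brownian motion the rate is $N^{-1/5}$, against the minimax rate $N^{-2/5}$. For integrated Brownian motion the minimax rate is $N^{-2/7}$, but gradient descent is not uniformly consistent. At the stopping time $t_N$, its squared slope error grows like $N^{1/7}$.

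The failure also occurs for fixed slopes.

**Corollary 1.** *In the setting of Theorem 4, let $s<r-1/2$, let $m=m(N)$ satisfy (10), and let $t(N)\to\infty$ be deterministic. Then $\limsup_N\mathbb E\|\overline{\beta_{t(N),D}}-\beta^*\|^2=\infty$ for all $\beta^*$ in a residual subset of $H^s$.*

### 2.4 Some further remarks

#### 2.4.1 Remarks on related work and borrowed ideas

Theorem 1 is in the spirit of Seidman's example of a divergent least squares projection method [17]. Here the kernel and the slope are prescribed, and the conclusion covers every stopping rule. The plane rotation in its proof is the familiar step from the Schur–Horn theorem.

In ordinary regression, Lin and Reimherr [12] proved that spectral algorithms with a fixed Gaussian kernel are minimax optimal over Sobolev classes. Theorem 2(i) is a functional counterpart, and Theorems 2(ii) and 4 show that this optimality does not extend to the slope. The description of the Gaussian kernel space is from [18]. Approximation by a Gaussian times a polynomial appears in [10], [12], and Lemma 1 is a variant of such estimates. Lemma 3 follows the small-ball method [14].

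The loss of a factor $\sqrt p$ on differentiating a Legendre projection of degree $p$ is classical [3], and a Runge phenomenon for Gaussian interpolation is described in [16]. These suggested Theorem 3. Population-level obstructions for derivative losses, with specially constructed kernels of finite smoothness, are given in [9].

#### 2.4.2 Remarks on regularized least squares

The results also hold for kernel ridge regression with parameter $\lambda$ in place of $1/(\gamma t)$. Its filter $1/(x+\lambda)$ satisfies the bounds (11). In (18), the bracket becomes $N_k/(N_k+n\lambda)$. In (22), only the first term remains. The arguments are otherwise the same.

#### 2.4.3 Remarks on the scope of the results

Theorems 2–4 concern a fixed bandwidth and deterministic stopping times. We do not determine the rate of data-driven stopping for the Gaussian kernel. The exact exponent is proved for Brownian covariances, while for a general covariance of order $r$ we prove the lower bound of Theorem 2(ii). Finally, $\log t_N\asymp k_N\log k_N$, so the instability develops slowly in the number of iterations.

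## 3 Preliminary results

### 3.1 The data-free iteration

Put $\xi=L_KX$. Then $\langle f,\xi\rangle_K=\langle f,X\rangle$ and $\|\xi\|_K\le\kappa$. The covariance operator of $\xi$ on $\mathcal H_K$ is $T=L_KL_C$, which is unitarily equivalent to $T_{C,K}$.

Let $\mathcal X$ be the completion of $L^2(\Omega)$ under $\|\cdot\|_C$, and let $\iota:\mathcal H_K\to\mathcal X$ be the inclusion. Then $T=\iota^*\iota$. Put $S=\iota\iota^*$ and $g_t(x)=\gamma\sum_{j<t}(1-\gamma x)^j$. Iteration (4) reads
$$\beta_t=G_t\beta^*,\qquad G_t=g_t(T)\iota^*=I-(I-\gamma S)^t.$$
Whenever $t$ is given, we set $\lambda=1/(\gamma t)$. For $0\le x\le1/\gamma$,
$$0\le1-xg_t(x)\le\frac{\lambda}{\lambda+x},\qquad0\le g_t(x)\le\min\Big\{\frac1x,\frac1\lambda\Big\}\le\frac2{\lambda+x}. \tag{11}$$

Define $\|f\|_\lambda^2=\|f\|_C^2+\lambda\|f\|_K^2$, and let $\{f_i\}$ be an orthonormal basis of $\mathcal H_K$ for this norm. Then $\mathcal N(\lambda)=\sum_i\|f_i\|_C^2$. For $v\in\mathcal X$ put
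$$\begin{aligned}\mathcal A_\lambda(v)^2&=\inf_{f\in\mathcal H_K}\big\{\|v-f\|_C^2+\lambda\|f\|_K^2\big\}=\langle v,\lambda(\lambda+S)^{-1}v\rangle_C,\\ \mathcal B_\lambda(v)^2&=\sup_{\|f\|_\lambda\le1}\langle f,v\rangle_C^2=\langle v,S(\lambda+S)^{-1}v\rangle_C.\end{aligned}\tag{12}$$
By (11) and the spectral theorem,
$$\|v-G_tv\|_C\le\mathcal A_\lambda(v),\qquad\|G_tv\|_C\le2\mathcal B_\lambda(v),\qquad\sqrt\lambda\,\|G_tv\|_K\le\|v\|_C. \tag{13}$$

### 3.2 Polynomials and the Gaussian kernel

Let $\mathcal P_k$ be the polynomials of degree at most $k$. Put $w(x)=e^{-x^2/(2h^2)}$, $M=\lceil r\rceil$ and $A=4M+2$. We use the following classical facts [4], [19].

For $g\in\mathcal P_k$, the inequalities of Markov and Nikolskii state that $\|g'\|_\infty\le k^2\|g\|_\infty$ and $\|g\|_\infty\le(k+1)\|g\|$. The Bernstein–Walsh inequality gives $|g(z)|\le(|z|+\sqrt{|z|^2+1})^k\|g\|_\infty$ for $z\in\mathbb C$.

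Suppose a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho$. By Bernstein's theorem, its uniform distance from $\mathcal P_k$ on $\Omega$ is at most $2B\varrho^{-k}/(\varrho-1)$.

Let $P$ be the $L^2$ projection onto $\mathcal P_k$ or onto $w\mathcal P_k$. Then
$$\|\beta-P\beta\|\lesssim(k+1)^{-s}\|\beta\|_{H^s},\qquad\|\beta-P\beta\|_C\lesssim(k+1)^{-s-r}\|\beta\|_{H^s}. \tag{14}$$
The first bound is Jackson's theorem, applied to $\beta$ or to $\beta/w$. The second follows from the first, from (8), and from $\langle\beta-P\beta,g\rangle=\langle\beta-P\beta,g-Pg\rangle$.

Let $J_k^{a,b}$ be the orthonormal polynomials, with positive leading coefficients, for the weight $(1-x)^a(1+x)^b$, where $a,b\ge0$. For fixed $i\ge0$, for $k\ge1$, and with $d_\pm=1\pm x+k^{-2}$,
$$|(J_k^{a,b})^{(i)}(x)|\lesssim k^i\,d_-^{-\frac{a+i}2-\frac14}\,d_+^{-\frac{b+i}2-\frac14},\qquad (J_k^{a,b})^{(i)}(1)\sim c\,k^{a+2i+\frac12}\quad(c>0). \tag{15}$$
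See [19, (4.1.1), (4.3.3), (4.21.7) and Theorem 7.32.2]. In the three-term expansion of $xJ_k^{a,b}$, the coefficients of $J_{k-1}^{a,b},J_k^{a,b},J_{k+1}^{a,b}$ tend to $\frac12,0,\frac12$.

**Lemma 1.** *(a) If $g\in\mathcal P_k$, then $\|wg\|_K\lesssim\Lambda_k\|g\|_\infty$.*

*(b) If $f\in\mathcal H_K$, there is $g\in\mathcal P_k$ with $\|f-wg\|_\infty\lesssim\|f\|_K/\Lambda_k$.*

*Proof.* Since $K(x,y)=w(x)w(y)e^{xy/h^2}$, the elements of $\mathcal H_K$ are the functions $wF$, with $F=\sum a_jz^j$, for which
$$\|wF\|_K^2=\sum_ja_j^2h^{2j}j!=\frac1{\pi h^2}\int_{\mathbb C}|F(z)|^2e^{-|z|^2/h^2}\,d^2z$$
is finite. The Bernstein–Walsh inequality gives $|g(z)|^2\le(4|z|^2+2)^k\|g\|_\infty^2$. Hence
$$\|wg\|_K^2\le\|g\|_\infty^2\int_0^\infty(4h^2u+2)^ke^{-u}\,du\le e^{1/(2h^2)}\Lambda_k^2\|g\|_\infty^2 .$$

For (b) we may assume $k\ge k_0$. Write $f=wF$. By the Cauchy–Schwarz inequality, $|F(z)|\le\|f\|_Ke^{|z|^2/(2h^2)}$. On the ellipse with $\varrho=2h\sqrt k$ we have $|z|^2\le h^2k+1$. Bernstein's theorem bounds the distance from $F$ to $\mathcal P_k$ by a constant times $\|f\|_Ke^{k/2}(2h\sqrt k)^{-k-1}$. Stirling's formula completes the proof. ∎

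Write $p=p(\lambda)$. By (9), $\Lambda_p^{-1}\le\sqrt\lambda\lesssim\Lambda_{p-1}^{-1}$. The ratio $\Lambda_i/\Lambda_{i-1}=2h\sqrt i$ is at least $e$ for $i\ge k_0$, and it has order $\sqrt p$ for the $2A$ indices just below $p$. Therefore
$$\sqrt\lambda\,\Lambda_k\ge e^{k-p}\quad(k\ge p),\qquad\sqrt\lambda\,\Lambda_k\lesssim p^{-A}e^{k-p}\quad(0\le k\le p-2A-1). \tag{16}$$
Together with Lemma 1(a) and Nikolskii's inequality, this gives
$$\sqrt\lambda\,\|f\|_K\lesssim e^{-p/2}\|f\|,\qquad f\in w\mathcal P_{\lfloor p/2\rfloor}. \tag{17}$$
For bounded $p$, (17) is immediate from $\lambda\le1/\gamma$.

**Lemma 2.** *Assume (8).*

*(a) If $g\in\mathcal P_k$, then $\|g\|_\infty\lesssim(k+1)^A\min\{\|g\|_C,\|wg\|_C\}$.*

*(b) For every large $k$ there is $u\in w\mathcal P_k$ with $\|u\|=1$ and $\|u\|_C\lesssim k^{-2r}$.*

*(c) If $\chi$ is smooth and vanishes to order $M$ at $\pm1$, then $\|\chi f\|_C\lesssim\max_{i\le M}\|\chi^{(i)}\|_\infty\,\|f\|_C$.*

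*Proof.* (a) Let $\psi=(1-x^2)^Mg$, extended by zero. Markov's inequality gives $\|\psi\|_{H^M(\mathbb R)}\lesssim(k+1)^{2M}\|g\|_\infty$. It also shows that $|g|\ge\|g\|_\infty/2$ on an interval of length $\gtrsim(k+1)^{-2}$. Thus both $\langle g,\psi\rangle$ and $\langle wg,\psi\rangle$ are $\gtrsim(k+1)^{-2M-2}\|g\|_\infty^2$. Now use the left inequality in (8).

(b) Put
$$z=\sum_{j\le k-M}J_j^{2M,2M}(1)\,J_j^{2M,2M},\qquad v=(1-x^2)^Mz,\qquad g=v^{(M)}\in\mathcal P_k .$$
By (15), $z(1)=\|v\|^2\asymp k^{4M+2}$. Since $|g(1)|=2^MM!\,z(1)$, Nikolskii's inequality gives $\|g\|\gtrsim k^{2M}\|v\|$. Integration by parts gives $\|g\|_{-M}\le\|v\|$. Interpolating between $L^2$ and $H^M$, we obtain $\|g\|_{-r}\lesssim k^{-2r}\|g\|$. Multiplication by $w$ is bounded on $H^r$, so $u=wg/\|wg\|$ has the required properties.

(c) Multiplication by $\chi$, followed by extension by zero, maps $L^2(\Omega)$ to $L^2(\mathbb R)$ and $H^M(\Omega)$ to $H^M(\mathbb R)$. Both norms are $\lesssim\max_{i\le M}\|\chi^{(i)}\|_\infty$. By interpolation and duality, $\|\chi f\|_{-r}\lesssim\max_{i\le M}\|\chi^{(i)}\|_\infty|f|_{-r}$. Apply (8). ∎

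**Proposition 1.** *Assume (8), and let $p=p(\lambda)$.*

*(a) $\mathcal N(\lambda)\lesssim p$.*

*(b) $\|f\|\lesssim p^A\|f\|_\lambda$ for $f\in\mathcal H_K$.*

*(c) $\mathcal A_\lambda(\beta)\lesssim p^{-s-r}\|\beta\|_{H^s}$.*

*(d) There is $\beta$ with $\|\beta\|=1$ and $\|\beta\|_{H^s}\lesssim p^s$ such that $\|f-\beta\|\ge\frac12$ whenever $\sqrt\lambda\|f\|_K\le\|\beta\|_C$.*

*Proof.* (a) By Lemma 1(b) and the min–max principle, the $(k+2)$-nd eigenvalue of $T$ is $\lesssim\Lambda_k^{-2}$. Hence $\mathcal N(\lambda)\lesssim p+\sum_{k\ge p}(\lambda\Lambda_k^2)^{-1}\lesssim p$, by (16).

(b) Choose $g\in\mathcal P_p$ with $\|f-wg\|_\infty\lesssim\sqrt\lambda\|f\|_K$. Then $\|wg\|_C\lesssim\|f\|_\lambda$, and Lemma 2(a) applies.

(c) In (12), take for $f$ the $L^2$ projection of $\beta$ onto $w\mathcal P_{\lfloor p/2\rfloor}$. Use (14) and (17).

(d) Let $k=p+L$, with a constant $L$. The span of the functions $\cos(i\pi(x+1)/2)$, $0\le i\le k+1$, contains a unit vector $\beta$ orthogonal to $w\mathcal P_k$. It satisfies $\|\beta\|_{H^s}\lesssim p^s$. For $f$ as in the statement, Lemma 1(b) and (16) give $|\langle f,\beta\rangle|\lesssim e^{-L}$. Choose $L$ so that this is at most $1/2$. ∎

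### 3.3 The empirical operator

On one machine, let $\xi_i=L_KX_i$ and $\widehat T=\frac1n\sum_{i=1}^n\xi_i\otimes\xi_i$. Let $\Theta_\lambda$ be the smallest number with $T+\lambda\preceq\Theta_\lambda(\widehat T+\lambda)$. Always $\Theta_\lambda\le1+\kappa^2/\lambda$.

**Lemma 3.** *There is a constant $C_1$ such that, if $n\ge C_1p\log p$ with $p=p(\lambda)$, then*
$$\mathbb P(\Theta_\lambda>2)\le n^{-2}(1+\kappa^2/\lambda)^{-6}.$$

*Proof.* Let $\psi(u)=\min\{u^2,c_4\}$. Since $u^2-\psi(u)\le u^4/(4c_4)$, condition (7) gives $\mathbb E\psi(\langle X,f\rangle)\ge\|f\|_C^2-\frac14$ when $\|f\|_\lambda=1$. Hence $\Theta_\lambda\le2$ as soon as
$$\Gamma:=\sup_{\|f\|_\lambda\le1}\Big(\mathbb E\psi(\langle X,f\rangle)-\frac1n\sum_i\psi(\langle X_i,f\rangle)\Big)\le\frac14 .$$
The function $\psi$ is $2\sqrt{c_4}$-Lipschitz, so symmetrization and contraction [11] give $\mathbb E\Gamma\le4\sqrt{c_4\mathcal N(\lambda)/n}$. By Proposition 1(a), this is at most $1/8$ for large $C_1$. The bounded differences inequality then gives $\mathbb P(\Gamma>1/4)\le e^{-n/(32c_4^2)}$. The claim follows because $\log(1+\kappa^2/\lambda)\lesssim p\log p$. ∎

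## 4 Analysis of GDFL algorithm

### 4.1 Arbitrary kernels: proof of Theorem 1

*Proof of (i).* We have $\beta_{t,D_1}=g_t(\widehat T)\frac1n\sum_iY_i\xi_i$. As $n\to\infty$, the two empirical averages converge in mean square, and $\|\widehat T\|\le\kappa^2$. Thus $\mathbb E\|\beta_{t,D_1}-\beta_t\|_K^2\to0$ for each fixed $t$. Since $T$ is injective, $\beta^*-\beta_t=(I-\gamma T)^t\beta^*\to0$ in $\mathcal H_K$. Let $t(n)\to\infty$ slowly enough, and pass to the average by convexity. ∎

*Proof of (ii).* Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of eigenfunctions of $L_K$, and let $\mathcal F$ be their algebraic span. The elements of $\mathcal F$ are continuous, and $L_K^{\pm1/2}$ map $\mathcal F$ onto itself. For $e\in\mathcal F$ put
$$b(e)=\langle L_K^{-1/2}e,\beta^*\rangle,\qquad\eta(e)=\langle L_K^{1/2}e,\beta^*\rangle,\qquad Q(e)=b(e)\eta(e).$$
The functional $\eta$ has norm $\eta_0=\|L_K^{1/2}\beta^*\|$. The functional $b$ is unbounded, because $\beta^*\notin\mathcal H_K$. Choose numbers $\mu_k\ge1$ with $\eta_0^2\sigma^2\sum_k\mu_k^{-1}\le\delta\|\beta^*\|$.

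*Step 1: there is an orthonormal sequence $\{e_k\}$ spanning $\mathcal F$ with $Q(e_k)\le-\mu_k$.*

Suppose $e_1,\dots,e_{2j}$ have been chosen. Take the first $\psi_i$ outside their span, and orthonormalize it against them to obtain $z$. Put $F=\operatorname{span}(e_1,\dots,e_{2j},z)$ and $\mathcal F'=\mathcal F\cap F^\perp$.

Since $F$ is finite-dimensional, $b$ is unbounded on $\mathcal F'$. Also $\eta\neq0$ on $\mathcal F'$. Otherwise $L_K^{1/2}\beta^*\in F$, which would give $\beta^*\in\mathcal F\subset\mathcal H_K$.

Choose a unit vector $u_0\in\mathcal F'$ with $\eta(u_0)>0$, and vectors $v_l\in\mathcal F'$ with $v_l\to0$ and $b(v_l)\to-\infty$. For $u=(u_0+v_l)/\|u_0+v_l\|$ we have $Q(u)\to-\infty$ as $l\to\infty$.

Now rotate the orthonormal pair $(z,u)$ in its plane. The sum of the two values of $Q$ is invariant, and their difference changes sign under a quarter turn. Some rotation therefore makes both values equal to $(Q(z)+Q(u))/2$. For large $l$, the rotated pair serves as $e_{2j+1},e_{2j+2}$. Every $\psi_i$ enters the span after finitely many steps.

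*Step 2: the predictor.*

Write $b_k=b(e_k)$, $\eta_k=\eta(e_k)$ and $x_k=L_K^{-1/2}e_k$. Put $\pi_k=(2+|b_k|+\|x_k\|_\infty)^{-k}$. Let $X=\pm x_k$ with probability $\pi_k/2$ for each sign, and let $X=0$ with the remaining probability.

The series $C=\sum_k\pi_kx_k\otimes x_k$ converges uniformly, and $L_C$ is injective because the $x_k$ span $\mathcal F$. Condition (5) holds with $\kappa=1$. The eigenvalues of $T_{C,K}$ are the $\pi_k$, so $\mathcal N(\lambda)\le\lambda^{-\alpha}\sum_k\pi_k^\alpha$.

*Step 3: the iterates.*

On one machine, let $N_k$ count the observations equal to $\pm x_k$. Let $\bar\epsilon_k$ be the mean of their noises multiplied by the corresponding signs, with $\bar\epsilon_k=0$ if $N_k=0$. Since $\langle L_Kx_k,x_l\rangle=\delta_{kl}$, iteration (2) decouples:
$$\beta_{t,D_j}=\sum_k\big[1-(1-\gamma N_k/n)^t\big](b_k+\bar\epsilon_k)\,L_K^{1/2}e_k. \tag{18}$$
In the same way, $\langle\beta_t,\beta^*\rangle=\sum_k[1-(1-\gamma\pi_k)^t]b_k\eta_k$, which decreases from $0$ to $-\infty$.

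The brackets in (18) lie in $[0,1]$. Therefore
$$\sup_t\langle\beta_{t,D_j},\beta^*\rangle\le\sum_k(\eta_0|\bar\epsilon_k|-\mu_k)_+\le\sum_k\frac{\eta_0^2\bar\epsilon_k^2}{\mu_k}.$$
The expectation of the right side is at most $\delta\|\beta^*\|$. Average over $j$ and use $\|\beta-\beta^*\|\ge\|\beta^*\|-\langle\beta,\beta^*\rangle/\|\beta^*\|$. This proves the lower bound.

Finally take $t=n$. Since $N_k$ is binomial,
$$\mathbb E(1-\gamma N_k/n)^{2n}\le e^{-(1-e^{-2\gamma})n\pi_k},\qquad\mathbb E\bar\epsilon_k^2\le\sigma^2\min\Big\{1,\frac2{n\pi_k}\Big\}.$$
Both are $O((n\pi_k)^{-\rho})$. By (18), the expected excess risk of each machine is at most a constant times $n^{-\rho}\sum_k\pi_k^{1-\rho}(1+b_k^2)$. This series converges, and convexity gives the same bound for the average. ∎

### 4.2 Gradient descent as a polynomial projection

Let $q_0,q_1,\dots$ be polynomials with $\deg q_k=k$ that are orthonormal for $\langle\cdot,\cdot\rangle_C$. They form an orthonormal basis of $\mathcal X$. Let $\Pi_p$ be the orthogonal projection of $\mathcal X$ onto $\mathcal P_p$.

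**Proposition 2.** *Assume (8). Let $p=p_t$, $R=G_t-\Pi_p$ and $R_{jk}=\langle Rq_k,q_j\rangle_C$. Then*
$$|R_{jk}|\lesssim e^{-(|j-p|+|k-p|)/4},\qquad\text{and}\qquad\mathcal B_\lambda(q_k)\lesssim e^{-(k-p)/2}\quad(k>p).$$

*Proof.* Put $l=\lfloor|k-p|/2\rfloor$. We show that $\mathcal A_\lambda(q_k)\lesssim e^{-l}$ for $k\le p$, and $\mathcal B_\lambda(q_k)\lesssim e^{-l}$ for $k>p$. Both quantities are at most $1$, so we may assume $l\ge2A+1$.

Take the Taylor polynomials of degree $l$ of the entire functions $w^{\pm1}$. Correct them by Hermite interpolation of degree $2M-1$ at the endpoints. This produces uniformly bounded $u^\pm\in\mathcal P_l$ for which
$$\chi^-=1-wu^-,\qquad\chi^+=1-u^+/w$$
vanish to order $M$ at both endpoints, with all derivatives of order at most $M$ of size $O(e^{-l})$. By Lemma 2(c), $\|\chi^\pm v\|_C\lesssim e^{-l}\|v\|_C$ for all $v\in L^2(\Omega)$.

Let $k\le p$, and take $f=wu^-q_k$. Then $\|q_k-f\|_C=\|\chi^-q_k\|_C\lesssim e^{-l}$. Since $u^-q_k\in\mathcal P_{p-l}$, Lemmas 1(a) and 2(a) and (16) give
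$$\sqrt\lambda\|f\|_K\lesssim\sqrt\lambda\,\Lambda_{p-l}\,p^A\lesssim e^{-l}.$$
This bounds $\mathcal A_\lambda(q_k)$.

Let $k>p$ and $\|f\|_\lambda\le1$. By Lemma 1(b) and (16), there is $g\in\mathcal P_{p+l-1}$ with $\|f-wg\|_C\lesssim e^{-l}$. In particular $\|wg\|_C\lesssim1$. Now $wg=u^+g+\chi^+wg$, and $u^+g\in\mathcal P_{k-1}$ is orthogonal to $q_k$. Hence $|\langle f,q_k\rangle_C|\lesssim e^{-l}$. This bounds $\mathcal B_\lambda(q_k)$.

By (13), $\|Rq_k\|_C\lesssim e^{-|k-p|/2}$ for all $k$. Since $R$ is self-adjoint on $\mathcal X$, we have $R_{jk}^2\le\|Rq_j\|_C\|Rq_k\|_C$. ∎

By Lemma 2(a), $\|q_k\|_\infty$ grows at most polynomially. The expansions of $R\beta$ and of any $f\in\mathcal H_K$ in the basis $\{q_k\}$ therefore converge uniformly. Their limits are $R\beta$ and $f$, because $L_C$ is injective.

### 4.3 Approximation error: proof of Theorem 3

Let $C$ be a Brownian covariance of order $r$, and put $Vf(x)=\int_x^1f$. We have $\langle W_r,f\rangle=\int V^rf\,dW$. Hence $\|f\|_C=\|V^rf\|$ for $W_r$, and $\|f\|_C=\operatorname{dist}(V^rf,\mathcal P_{r-1})$ for the bridge. In both cases $L_C\mathcal P_k\subset\mathcal P_{k+2r}$.

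Put $a=r$ for $W_r$ and $a=0$ for the bridge. The polynomials
$$\phi_k=(1-x)^aJ_{k+r-a}^{2a,0},\qquad k\ge0,$$
are orthonormal in $L^2$ and have degree $k+r$. If $a=r$, they vanish to order $r$ at $1$. If $a=0$, they are orthogonal to $\mathcal P_{r-1}$. In either case we may therefore take $q_k=\phi_k^{(r)}$.

By Leibniz's rule, $q_k$ is a fixed linear combination of the functions $(1-x)^{a-r+i}(J_{k+r-a}^{2a,0})^{(i)}$ with $r-a\le i\le r$. By (15), each of them is bounded by a constant times
$$k^id_-^{\frac i2-r-\frac14}d_+^{-\frac i2-\frac14}\lesssim k^r(d_-d_+)^{-\frac r2-\frac14}.$$
At $x=1$ only the term $i=r-a$ survives. Consequently
$$\|q_k\|\lesssim(k+1)^{2r-\frac12},\qquad q_k(1)\sim c\,k^{2r+\frac12}\quad(c\ne0). \tag{19}$$
With $p=p_t$, Proposition 2 now gives
$$\|R\beta\|\lesssim p^{2r-\frac12}\sum_ke^{-|k-p|/4}\,|\langle\beta,q_k\rangle_C|. \tag{20}$$

*Upper bound.* Let $\|\beta\|_{H^s}\le1$. Since $q_k$ is orthogonal to $\mathcal P_{k-1}$ in $\mathcal X$, (14) gives $|\langle\beta,q_k\rangle_C|\lesssim(k+1)^{-s-r}$. By (20), $\|R\beta\|\lesssim p^{r-1/2-s}$.

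Let $v$ be $\beta$ minus its $L^2$ projection onto $\mathcal P_p$, so that $\beta-\Pi_p\beta=v-\Pi_pv$. For $k\le p-2r$ we have $\langle v,q_k\rangle_C=\langle v,L_Cq_k\rangle=0$. At most $2r$ coefficients of $\Pi_pv$ remain, each bounded by $\|v\|_C\lesssim p^{-s-r}$. By (14) and (19),
$$\|\beta-\Pi_p\beta\|\lesssim p^{-s}+p^{r-\frac12-s}.$$
As $G_t=\Pi_p+R$, the upper bound follows.

*Lower bound.* For bounded $p$, use Proposition 1(d) and (13). For large $p$ we construct a slope whose coefficients asymptotically vanish near the index $p$, so that $R$ barely acts on it.

Put $\nu=3(\lceil s\rceil+r)$. For an integer $L\ge1$, to be fixed below, define a polynomial $\varphi$ by
$$\varphi(\cos\vartheta)=\sin^{2\nu}(L\vartheta)=\sum_l\widehat\varphi_le^{il\vartheta}.$$
It is divisible by $(1-x^2)^\nu$. The coefficients $\widehat\varphi_l$ vanish unless $l\in2L\mathbb Z$, and $\sum_l|\widehat\varphi_l|=1$. The number $\widehat\varphi_0=4^{-\nu}\binom{2\nu}\nu$ does not depend on $L$. Set
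$$\Phi=\varphi\cdot(\phi_{p+L}-\phi_{p-L}),\qquad\beta=\Phi^{(r)}.$$

For $i\le\lceil s\rceil+r$, Leibniz's rule and (15) give
$$|\Phi^{(i)}(x)|\lesssim p^i(1-x^2)^{\nu-\frac{3i}2-r-\frac14}\le p^i.$$
By interpolation, $\|\beta\|\lesssim p^r$ and $\|\beta\|_{H^s}\lesssim p^{r+s}$. These constants may depend on $L$.

The $\phi_k$ obey the Jacobi three-term recurrence. As the index grows, multiplication by $x$ tends to the average of the two shifts, so multiplication by $\varphi$ tends to convolution with $\widehat\varphi$. Hence, for large $p$,
$$\beta=\sum_{|l|\le(2\nu+1)L}c_l\,q_{p+l},\qquad c_l\to\widehat\varphi_{l-L}-\widehat\varphi_{l+L}\quad(p\to\infty).$$
By (19),
$$\frac{(\Pi_p\beta)(1)}{q_p(1)}\to\sum_{l\le0}(\widehat\varphi_{l-L}-\widehat\varphi_{l+L})=-\sum_{-L<l\le L}\widehat\varphi_l=-\widehat\varphi_0 .$$
Nikolskii's inequality then gives $\|\Pi_p\beta\|\ge c'p^{2r-1/2}$ for large $p$, where $c'>0$ does not depend on $L$.

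The limits of the $c_l$ vanish for $|l|<L$, and their absolute values sum to at most $2$. By (20), $\|R\beta\|\le C'e^{-L/4}p^{2r-1/2}$ for large $p$, where $C'$ does not depend on $L$.

Fix $L$ with $C'e^{-L/4}\le c'/2$. Since $2r-\frac12>r$, we obtain $\|G_t\beta-\beta\|\gtrsim p^{2r-1/2}$ for large $p$. Dividing by $\|\beta\|_{H^s}\lesssim p^{r+s}$ completes the proof. ∎

We record one more consequence of (19).

**Proposition 3.** *For a Brownian covariance of order $r$, $\sum_i\|f_i\|^2\lesssim p^{4r}$. In particular, $\|f\|\lesssim p^{2r}\|f\|_\lambda$ for $f\in\mathcal H_K$.*

*Proof.* The sum is the squared Hilbert–Schmidt norm of the inclusion of $(\mathcal H_K,\|\cdot\|_\lambda)$ in $L^2$. Write this inclusion as $\Pi_p+\sum_{k>p}\langle\cdot,q_k\rangle_C\,q_k$. The first term factors through a contraction into $(\mathcal P_p,\|\cdot\|_C)$. The Hilbert–Schmidt norm is therefore at most
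$$\Big(\sum_{k\le p}\|q_k\|^2\Big)^{1/2}+\sum_{k>p}\mathcal B_\lambda(q_k)\|q_k\|\lesssim p^{2r},$$
by (19) and Proposition 2. ∎

## 5 Analysis of DGDFL algorithm

### 5.1 Error decomposition

Assume (5)–(8), and let $p=p_t$. The output of one machine is $\widehat G_t\beta^*+Z$, where
$$\widehat G_tv=g_t(\widehat T)\frac1n\sum_i\langle X_i,v\rangle\xi_i,\qquad Z=g_t(\widehat T)\frac1n\sum_i\epsilon_i\xi_i .$$
Put $\Delta=\widehat G_t\beta^*-\beta_t$, and let bars denote averages over the machines. The term $\overline Z$ is centered given the predictors. Hence
$$\begin{aligned}\overline{\beta_{t,D}}-\beta^*&=(\beta_t-\beta^*)+\overline\Delta+\overline Z,\\ \mathbb E\|\overline{\beta_{t,D}}-\beta^*\|^2&\ge\|\mathbb E\widehat G_t\beta^*-\beta^*\|^2+\mathbb E\|\overline Z\|^2.\end{aligned}\tag{21}$$

In the present setting $\log t$ can be a power of $N$, so the next estimate must avoid factors of $\log t$.

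**Proposition 4.** *If $n\ge C_1p\log p$, then*
$$\mathbb E\|\overline\Delta\|_\lambda^2\lesssim\frac pn\,\mathcal A_\lambda(\beta^*)^2,\qquad\mathbb E\|\overline Z\|_C^2\lesssim\frac pN,\qquad\mathbb E\|\overline Z\|^2\lesssim\frac1N\sum_i\|f_i\|^2.$$

*Proof.* By (11), the conditional covariance of $Z$ in $\mathcal H_K$ satisfies
$$\frac{\sigma^2}n\widehat Tg_t(\widehat T)^2\preceq\frac{2\sigma^2}n(\widehat T+\lambda)^{-1}\preceq\frac{2\sigma^2\Theta_\lambda}n(T+\lambda)^{-1}.$$
Lemma 3 gives $\mathbb E\Theta_\lambda\le3$. Taking traces gives
$$\mathbb E\|Z\|_C^2\le\frac{6\sigma^2}n\mathcal N(\lambda),\qquad\mathbb E\|Z\|^2\le\frac{6\sigma^2}n\sum_i\|f_i\|^2.$$
Averaging divides both by $m$. This proves the last two claims.

For the first claim, it suffices by convexity to treat one machine. Let $v_j=\beta^*-\beta_j$ and
$$\zeta(v)=\frac1n\sum_i\langle X_i,v\rangle\xi_i-\mathbb E\big[\langle X,v\rangle\xi\big].$$
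Subtract (4) from the noiseless form of (2). The differences satisfy $\Delta_{j+1}=(I-\gamma\widehat T)\Delta_j+\gamma\zeta(v_j)$ with $\Delta_0=0$. Therefore
$$\Delta=g_t(\widehat T)\zeta(v_t)+\gamma\sum_{j<t}(I-\gamma\widehat T)^{t-1-j}\zeta(v_j-v_t). \tag{22}$$
On $[0,1/\gamma]$ we have $(x+\lambda)g_t(x)\le2$ and $\gamma(x+\lambda)(1-\gamma x)^{t-1-j}\le2/(t-j)$. Writing $\omega(v)=\|(T+\lambda)^{-1/2}\zeta(v)\|_K$, we obtain
$$\|\Delta\|_\lambda\le2\Theta_\lambda\Xi,\qquad\Xi=\omega(v_t)+\sum_{j<t}\frac{\omega(v_j-v_t)}{t-j}.$$

By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\omega(v)^2\le\frac1n\sum_i\mathbb E\big[\langle X,v\rangle^2\langle X,f_i\rangle^2\big]\le\frac{c_4\mathcal N(\lambda)}n\|v\|_C^2 .$$
By (5) and (7), also $(\mathbb E\,\omega(v)^4)^{1/4}\lesssim\lambda^{-1/2}\|v\|_C$.

For $0\le j<t$ and $0\le x\le1/\gamma$,
$$0\le(1-\gamma x)^j-(1-\gamma x)^t\lesssim\frac{t-j}{\sqrt{t(j+1)}}\,(1+\gamma tx)^{-1/2}.$$
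For $j<t/2$, this follows from $(1-\gamma x)^j\le2(1+\gamma(j+1)x)^{-1/2}$. For $j\ge t/2$, the difference is at most $(t-j)\gamma xe^{-\gamma tx/2}$. By (12), it follows that
$$\|v_j-v_t\|_C\lesssim\frac{t-j}{\sqrt{t(j+1)}}\,\mathcal A_\lambda(\beta^*).$$
Moreover $\|v_t\|_C\le\mathcal A_\lambda(\beta^*)$ and $\sum_{j<t}(t(j+1))^{-1/2}\le2$. Minkowski's inequality yields
$$\mathbb E\Xi^2\lesssim\frac pn\mathcal A_\lambda(\beta^*)^2,\qquad(\mathbb E\Xi^4)^{1/2}\lesssim\lambda^{-1}\mathcal A_\lambda(\beta^*)^2 .$$
Finally,
$$\mathbb E\|\Delta\|_\lambda^2\le16\,\mathbb E\Xi^2+4(1+\kappa^2/\lambda)^2(\mathbb E\Xi^4)^{1/2}\,\mathbb P(\Theta_\lambda>2)^{1/2},$$
and Lemma 3 completes the proof. ∎

The following lower bound places no upper limit on $t$.

**Proposition 5.** *There is a constant $k_1$ such that $\mathbb E\|\overline Z\|^2\gtrsim k^{4r}/N$ for every integer $k$ with $k_1\le k\le p_t$ and $n\ge C_1k\log k$.*

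*Proof.* Put $\lambda'=\max\{\lambda,\Lambda_k^{-2}\}$. For large $k_1$ we have $\lambda'\le1/\gamma$ and $p(\lambda')=k$. By Lemma 2(b), choose $u\in w\mathcal P_{\lfloor k/2\rfloor}$ with $\|u\|=1$ and $\|u\|_C\lesssim k^{-2r}$. Let $y=(\langle X_i,u\rangle)_{i\le n}$, so that $\mathbb E|y|^2=n\|u\|_C^2$. By Lemma 3, with probability at least $1/2$ we have both
$$\Theta_{\lambda'}\le2\qquad\text{and}\qquad|y|^2\le4n\|u\|_C^2 .$$

Since $u\in\mathcal H_K$, we have $u-\widehat G_tu=(I-\gamma\widehat T)^tu$. On the event above, (11) gives $\|u-\widehat G_tu\|_{\lambda'}^2\le4\lambda'\|u\|_K^2$. Proposition 1(b) and (17), applied at $\lambda'$, then give
$$\|u-\widehat G_tu\|\lesssim k^Ae^{-k/2}.$$
For large $k_1$, it follows that $\|\widehat G_tu\|\ge1/2$.

Given the predictors, let $B:\mathbb R^n\to L^2(\Omega)$ be the linear map from the responses to the output of (2). Then $By=\widehat G_tu$. On the same event,
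$$\|B\|^2\ge\frac1{16n\|u\|_C^2}\gtrsim\frac{k^{4r}}n.$$
The claim follows from $\mathbb E\|\overline Z\|^2=\sigma^2\,\mathbb E\|B\|_{HS}^2/m$. ∎

### 5.2 Covariances of finite order: proof of Theorem 2

Write $k=k_N$. Condition (10) gives $n\ge k^2/c_0$. For small $c_0$, the sample size requirements of Propositions 4 and 5 therefore hold for all degrees up to $k$.

(i) Combine (21), (13) and Propositions 1(c) and 4. The excess risk at $t_N$ is $\lesssim k^{-2s-2r}+k/N$, which has the stated order.

(ii) Put $k'=\lfloor N^{1/(2s+4r)}\rfloor\le k$. If $p_t\ge k'$, Proposition 5 and (21) give $\mathcal R(t)\gtrsim(k')^{4r}/N\asymp(k')^{-2s}$.

Suppose $p_t<k'$, and take $\beta$ from Proposition 1(d). The empirical form of the last inequality in (13) is
$$\lambda\|\widehat G_t\beta\|_K^2\le\frac1n\sum_i\langle X_i,\beta\rangle^2.$$
Thus $\sqrt\lambda\|\mathbb E\widehat G_t\beta\|_K\le\|\beta\|_C$, and so $\|\mathbb E\widehat G_t\beta-\beta\|\ge1/2$. Normalizing $\beta$ in $H^s$ and using (21), we get $\mathcal R(t)\gtrsim p_t^{-2s}\ge(k')^{-2s}$.

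(iii) The operators $U_l$ are uniformly bounded on $L^2$ and reproduce polynomials of degree $\lceil s\rceil$ on each interval. Local polynomial approximation and interpolation give $\|\beta-U_l\beta\|\lesssim l^{-s}\|\beta\|_{H^s}$.

On each interval, $U_l^*v$ is the bump times a polynomial of bounded degree. Scaling and interpolation give $\|U_l^*v\|_{H^r(\mathbb R)}\lesssim l^r\|v\|$. By duality and (8), $\|U_lf\|\lesssim l^r\|f\|_C$. Hence, for $\|\beta^*\|_{H^s}\le1$,
$$\|U_lf-\beta^*\|\lesssim l^r\|f-\beta^*\|_C+l^{-s}. \tag{23}$$
Take $l=k$ and apply (i).

It remains to prove optimality for Gaussian noise. Inside each of the $k$ intervals, place a rescaled copy $\psi_i$ of the $M$-th derivative of a smooth bump, with height $ck^{-s}$. For small $c$, all sums $\sum_i\pm\psi_i$ lie in the unit ball of $H^s$, and $\|\psi_i\|^2\asymp k^{-2s-1}$. Integration by parts and interpolation, as in Lemma 2(b), give $\|\psi_i\|_C^2\lesssim k^{-2s-2r-1}\asymp1/N$.

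Two such slopes differing in one sign give sample distributions with Kullback–Leibler divergence $2N\|\psi_i\|_C^2/\sigma^2\lesssim1$. By Assouad's lemma [20, Section 2.7.2], every estimator has worst-case squared slope error $\gtrsim k^{-2s}$. An estimator with worst-case excess risk $o(k^{-2s-2r})$ would contradict this, by (23) with $l$ a large fixed multiple of $k$. ∎

### 5.3 Exact rates: proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $n\ge C_2p^2$ and $\|\beta^*\|_{H^s}\le1$. Propositions 1(c), 3 and 4 give
$$\mathbb E\|\overline\Delta\|^2\lesssim p^{4r}\cdot\frac pn\cdot p^{-2s-2r}=\frac{p^2}n\,p^{2r-1-2s},\qquad\mathbb E\|\overline Z\|^2\lesssim\frac{p^{4r}}N .$$
With Theorem 3 and (21), this proves the upper bound on $\mathcal R(t)$.

We also have $\mathbb E\widehat G_t\beta^*=\beta_t+\mathbb E\overline\Delta$. For large $C_2$, the lower bound in Theorem 3 dominates $\|\mathbb E\overline\Delta\|$, so that
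$$\sup_{\|\beta^*\|_{H^s}\le1}\|\mathbb E\widehat G_t\beta^*-\beta^*\|\gtrsim p^{r-\frac12-s}. \tag{24}$$
If $p\ge k_1$, Proposition 5 with $k=p$ supplies the term $p^{4r}/N$ in (21). If $p<k_1$, that term is at most a constant times $p^{2r-1-2s}$. This proves the first assertion.

Now assume (10) with $c_0\le1/C_2$, and put $k=k_N$. If $p_t\le k$, the first assertion gives
$$\mathcal R(t)\gtrsim p_t^{2r-1-2s}\ge\min\{1,k^{2r-1-2s}\}.$$
If $p_t>k$, Proposition 5 gives $\mathcal R(t)\gtrsim k^{4r}/N\asymp k^{2r-1-2s}$. The choices $t=1$ and $t=t_N$ give the matching upper bounds. ∎

*Proof of Corollary 1.* Suppose $p_{t(N)}>k_N$ for infinitely many $N$. Along these $N$, Proposition 5 gives $\mathbb E\|\overline Z\|^2\gtrsim k_N^{2r-1-2s}\to\infty$. The conclusion then holds for every slope.

Otherwise $p_{t(N)}\le k_N$ for all large $N$, while $p_{t(N)}\to\infty$. By (24), the bounded linear operators $\mathbb E\widehat G_{t(N)}-I$ from $H^s$ to $L^2$ have unbounded norms. By the Banach–Steinhaus theorem, their values are unbounded at every point of a residual set. The inequality in (21) completes the proof. ∎
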